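# Sharp Safeguards for the Strong Convergence of Guaranteed Descent Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the lower bound $\epsilon\|d_{k-1}\|$ on the denominator in the conjugate gradient methods of Liu and Huang by $\varphi(\|d_{k-1}\|)$, where $\varphi$ is positive and nondecreasing and $\varphi(t)/t$ is eventually monotone. Suppose that the objective is bounded below with Lipschitz gradient, the steps satisfy the weak Wolfe conditions, and the method's parameters obey uniform bounds. For arbitrary denominators, $g_k\to0$ is then guaranteed if and only if $\liminf_{t\downarrow0}\varphi(t)/t>0$ and $\int_1^\infty\varphi(t)^4t^{-3}\,dt=\infty$. For denominators that dominate a fixed multiple of $|g_{k-1}^Td_{k-1}|$, the integral condition is replaced by unboundedness of $\varphi$. For arbitrary denominators and $\varphi(t)=\sqrt t/(\log t)^\gamma$ at large $t$, boundedness of the level set moves the critical exponent $\gamma$ from $1/4$ to $1/2$. We also prove the corresponding results for Hölder continuous gradients.

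## 1. Introduction

We are concerned with the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f$ has a continuous gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
We allow any step $\alpha_k>0$ that meets the weak Wolfe conditions [1]
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$
with $0<\delta\le\sigma<1$. The method is *globally convergent* if $\liminf\|g_k\|=0$ and *strongly convergent* if $g_k\to0$.

Classical choices of $\beta_k$ need not have either property. Powell [2] showed that the Polak–Ribière–Polyak method can cycle. Related examples were given by Dai [3] and, for arbitrary Wolfe constants, by Diao [4]. Gilbert and Nocedal [5] restored global convergence by truncating $\beta_k$ and requiring sufficient descent.

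Sufficient descent is automatic for
$$\beta_k=\frac{g_k^Tv_k}{D_k}-\frac{\theta_k\|v_k\|^2\,g_k^Td_{k-1}}{D_k^2},\qquad\theta_k>\frac14.\tag{4}$$
Hager and Zhang [6] introduced the case $v_k=y_{k-1}$, $D_k=d_{k-1}^Ty_{k-1}$, $\theta_k=2$, called HZ below. The general form is due to Dai [7]. Nakamura, Narushima and Yabe [8] obtained global convergence in this family under conditions that make $\beta_k$ small after a short step. Zhang and Li [9] obtained it for $v_k=y_{k-1}$ by taking $D_k=\max\{\xi_k,\epsilon\|d_{k-1}\|^2\}$, where $\xi_k$ is the unsafeguarded denominator.

The closest result to ours is Theorem 5 of Liu and Huang [10]. It gives strong convergence for $D_k=\max\{\xi_k,\epsilon\|d_{k-1}\|\}$, with arbitrary $\xi_k$, bounded $v_k$ and a Lipschitz gradient. Their safeguard forces $\|d_k\|\le C\|g_k\|$ at each iteration separately. Later methods impose the same inequality by capping $\beta_k$ [11] or projecting it onto an interval [12].

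We ask how large the safeguard has to be, and therefore take
$$D_k=\max\{\xi_k,\varphi(\|d_{k-1}\|)\}.\tag{5}$$
Under Assumptions 1 and 2 below, the answer for Lipschitz gradients is as follows.

- For arbitrary $\xi_k$, global convergence is guaranteed exactly when $\int_1^\infty\varphi(t)^4t^{-3}dt=\infty$.
- If $\xi_k\ge\kappa|g_{k-1}^Td_{k-1}|$ with $\kappa>0$, it is guaranteed exactly when $\varphi$ is unbounded. This class contains HZ and the four hybrid methods of [10].
- For arbitrary $\xi_k$, bounded level sets, and $\varphi(t)=\sqrt t/(\log t)^\gamma$ at large $t$, it is guaranteed exactly when $\gamma\le1/2$. Without bounded level sets the condition is $\gamma\le1/4$.
- In each setting, strong convergence is guaranteed exactly when, in addition, $\liminf_{t\downarrow0}\varphi(t)/t>0$.

For example, the hybrid methods of [10] remain strongly convergent with the safeguard $\epsilon\log(1+\|d_{k-1}\|)$, while the Zhang–Li methods can have nonstationary cluster points. A sublinear safeguard does not give the one-step bound used in [10], so our proofs control the directions along the whole run.

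Section 2 proves the convergence results and applies them to specific methods. Section 3 constructs the matching counterexamples, and Section 4 concludes.

## 2. Algorithm and Convergence

**Assumption 1.** The function $f$ is continuously differentiable and bounded below. There are $L>0$ and $\nu\in(0,1]$ such that $\|g(x)-g(y)\|\le L\|x-y\|^\nu$ for all $x,y$ in $\mathcal L=\{x:f(x)\le f_0\}$.

Put $r=1+1/\nu$ and $\Delta=f_0-\inf f$.

**Assumption 2.** (i) The function $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\varphi(t)/t$ is monotone on some interval $[t_*,\infty)$.

(ii) There are constants such that $1/4<\theta_{\min}\le\theta_k\le\theta_{\max}$ and $\|v_k\|\le M(1+D_k/\|d_{k-1}\|)$ for all $k\ge1$.

The last inequality holds whenever $v_k$ is bounded. Uniform bounds on $\theta_k$ are not stated in [10], but the proof there uses them; see also Remark 11.

**Algorithm 3.**

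*Step 0.* Given $x_0$, put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise select $\alpha_k$ satisfying (3).

*Step 2.* Form $x_{k+1}$ and $d_{k+1}$ from (2), (4) and (5). Increase $k$ by one and return to Step 1.

We consider runs that do not stop, and write
$$t_k=\|d_k\|,\qquad u_k=\frac{d_k}{t_k},\qquad a_k=-g_k^Td_k,\qquad z_k=\frac{a_k}{t_k},\qquad E_k=\frac{t_k}{\sqrt{a_k}}.$$
The first inequality of the next lemma is the known descent property [6, 7]. The second is the estimate on which our analysis rests.

**Lemma 4.** *Under Assumption 2, let $c=1-1/(4\theta_{\min})$ and $K=(1+M(1+\sqrt{\theta_{\max}}))/\sqrt c$. Then $E_0=1$ and*
$$a_k\ge c\|g_k\|^2\quad(k\ge0),\qquad E_k\le K\Big(1+\frac{t_{k-1}}{D_k}\Big)\quad(k\ge1).\tag{6}$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, put $\rho=\|v_k\||g_k^Td_{k-1}|/D_k$. By (2) and (4),
$$a_k\ge\|g_k\|^2-\|g_k\|\rho+\theta_k\rho^2.$$
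Minimizing the right side over $\rho$ gives $a_k\ge c\|g_k\|^2$. Minimizing it over $\|g_k\|$ gives $a_k\ge(\theta_k-\frac14)\rho^2\ge c\theta_k\rho^2$. Hence
$$t_k\le\|g_k\|+\frac{\|v_k\|t_{k-1}}{D_k}(\|g_k\|+\theta_k\rho)\le\sqrt{\frac{a_k}{c}}\Big(1+(1+\sqrt{\theta_{\max}})\frac{\|v_k\|t_{k-1}}{D_k}\Big).$$
Finally, $\|v_k\|t_{k-1}/D_k\le M(1+t_{k-1}/D_k)$. ∎

Let $w(t)=1+t/\varphi(t)$. Since $\sqrt{a_k}=E_kz_k$ and $t_k=E_k^2z_k$, Lemma 4 yields
$$c\|g_k\|\le t_k,\qquad\|g_k\|\le\frac{E_kz_k}{\sqrt c},\tag{7}$$
$$E_k\le Kw(t_{k-1}),\qquad t_k\le K^2z_k\,w(t_{k-1})^2.\tag{8}$$

We also need the Hölder form of Zoutendijk's condition [1, 13].

**Lemma 5.** *Under Assumptions 1 and 2, with $c_0=\delta((1-\sigma)/L)^{1/\nu}$,*
$$f_k-f_{k+1}\ge c_0z_k^r,\qquad\sum_kz_k^r\le\Delta/c_0.\tag{9}$$

*Proof.* All iterates lie in $\mathcal L$. By (3), $(1-\sigma)a_k\le y_k^Td_k\le L(\alpha_kt_k)^\nu t_k$, so $\alpha_kt_k\ge((1-\sigma)z_k/L)^{1/\nu}$. Insert this in $f_k-f_{k+1}\ge\delta z_k\alpha_kt_k$ and sum. ∎

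Define
$$I(s)=\int_1^\infty\Big(\frac{\varphi(t)^2}{t}\Big)^s\frac{dt}t.$$
We consider three alternative conditions on the growth of $\varphi$.

**(A)** $I(r)=\infty$.

**(B)** $\varphi$ is unbounded, and $\xi_k\ge\kappa a_{k-1}$ for some $\kappa>0$ and all $k\ge1$.

**(C)** $\mathcal L$ is bounded, $g$ is $\nu$-Hölder on every bounded set, and $\liminf_{t\to\infty}\varphi(t)(\log t)^{\nu/2}/\sqrt t>0$.

We also consider a condition at the origin.

**(Z)** $\liminf_{t\downarrow0}\varphi(t)/t>0$.

**Theorem 6.** *Let Assumptions 1 and 2 and one of (A), (B), (C) hold. Then Algorithm 3 satisfies $\liminf\|g_k\|=0$. If (Z) also holds, then*
$$\sum_k\|g_k\|^r<\infty,\qquad\text{and so}\qquad\lim_{k\to\infty}g_k=0.\tag{10}$$
*In cases (A) and (B), the sum in (10) has a bound depending only on $\varphi$, $\Delta$, $\|g_0\|$ and the constants in the hypotheses and in (3).*

The choice $\varphi(t)=\epsilon t$, $\nu=1$ recovers the theorem of [10]. The bound (10) gives $\min_{k<N}\|g_k\|=O(N^{-1/r})$. For $\nu=1$ this is the worst-case order of steepest descent [14].

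*Proof.* We prove the following claim. Suppose that, for some $\tau\ge0$,
$$t_k>\tau\ \text{ for all }k,\qquad W(T):=\sup_{\tau<t\le T}w(t)<\infty\ \text{ for all }T>\tau.\tag{11}$$
Then $\sup_kE_k<\infty$.

By (7) and (9), the claim shows that (11) implies (10). Under (Z), condition (11) holds with $\tau=0$. If $\liminf\|g_k\|>0$, then (7) and the monotonicity of $\varphi$ give (11) with some $\tau>0$, and (10) is a contradiction. So it suffices to prove the claim. The stated dependence of the bound can be read off from the first two cases.

*Case (A).* Enlarge $t_*$ so that $t_*>\max\{1,\tau,t_0\}$. If $\varphi(t)/t$ is nondecreasing on $[t_*,\infty)$, then $w$ is bounded on $(\tau,\infty)$ and (8) proves the claim.

Otherwise $w$ is nondecreasing on $[t_*,\infty)$. With $B=W(t_*)$, we have $w(s)\le Bw(t)$ whenever $\tau<s\le t$ and $t\ge t_*$. Let $\mu_k=\max\{t_*,t_0,\dots,t_k\}$. If $\mu_k>\mu_{k-1}$, then (8) gives $\mu_k=t_k\le(KB)^2z_kw(\mu_{k-1})^2$. Therefore
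$$\int_{\mu_{k-1}}^{\mu_k}\frac{s^{r-1}}{w(s)^{2r}}\,ds\le\frac{\mu_k^r}{r\,w(\mu_{k-1})^{2r}}\le\frac{(KB)^{2r}}r\,z_k^r.$$
Summing and using (9), we obtain
$$\int_{t_*}^{\mu_k}\frac{s^{r-1}}{w(s)^{2r}}\,ds\le\frac{(KB)^{2r}\Delta}{rc_0}.$$
For $s\ge t_*$ we have $w(s)\le(1+\varphi(t_*)/t_*)\,s/\varphi(s)$, so by (A) the integral over $[t_*,\infty)$ diverges. Thus $\mu_k\le T$ for some fixed $T$, and $E_k\le KW(T)$.

*Case (B).* A maximum dominates a geometric mean, so $D_k\ge\sqrt{\kappa a_{k-1}\varphi(t_{k-1})}$. By (6),
$$E_k\le K+\frac{KE_{k-1}}{\sqrt{\kappa\varphi(t_{k-1})}}.$$
Choose $T>\tau$ with $\kappa\varphi(T)\ge4K^2$. If $t_{k-1}>T$, then $E_k\le K+E_{k-1}/2$. If $t_{k-1}\le T$, then $E_k\le KW(T)$ by (8). Induction gives $E_k\le2KW(T)$.

*Case (C).* By (8), it suffices to show that $t_k$ is bounded. Suppose it is not. Fix $T>\tau$. Since $z_k\to0$, inequality (8) shows that $t_{k-1}\le T$ implies $t_k\le T$ for all large $k$. Hence $t_k\le T$ for only finitely many $k$, and so $t_k\to\infty$. Put $\lambda_k=\log t_k$. By (8) and (C), for all large $k$,
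$$\lambda_{k-1}\ge1,\qquad e^{\lambda_k-\lambda_{k-1}}\le C_1z_k\lambda_{k-1}^\nu.\tag{12}$$

For large $m$, let $p$ be the last index with $\lambda_p\le m$, and let $q$ be the first later index with $\lambda_q\ge m^2$. Then $p\to\infty$ as $m\to\infty$, and $\lambda_k>m$, $\lambda_{k-1}<m^2$ for $p<k\le q$. Let
$$U=\{k:p<k\le q,\ \lambda_k>\lambda_{k-1}\}.$$
We estimate $\sum_{k\in U}z_k^{1/\nu}$ from both sides. All constants are independent of $m$.

For $k\in U$, (12) gives
$$\log\frac{\lambda_k}{\lambda_{k-1}}\le\frac{\lambda_k-\lambda_{k-1}}{\lambda_{k-1}}\le\frac{e^{(\lambda_k-\lambda_{k-1})/\nu}}{\lambda_{k-1}}\le(C_1z_k)^{1/\nu}.$$
Consequently,
$$\log m\le\log(\lambda_q/\lambda_p)\le C_1^{1/\nu}\sum_{k\in U}z_k^{1/\nu}.\tag{13}$$

Next we count the indices in $(p,q]$. Each index with $\lambda_k\ge\lambda_{k-1}-1$, and in particular each $k\in U$, satisfies
$$z_k\ge(eC_1)^{-1}m^{-2\nu}.\tag{14}$$
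By (9), there are $O(m^{2\nu r})=O(m^4)$ such indices. The others occur in consecutive blocks of length at most $m^2$. Hence $q-p=O(m^6)$.

Let $R$ be the diameter of $\mathcal L$. On a fixed ball containing all points within distance $R$ of $\mathcal L$, let $G$ bound $\|g\|$ and let $L'$ be a Hölder constant of $g$. As in [5], long directions turn slowly. Indeed, (2) gives $\big||\beta_k|t_{k-1}-t_k\big|\le G$, so
$$\min_\pm\|u_k\pm u_{k-1}\|\le2G/t_k\le2Ge^{-m}\qquad(p<k\le q).$$
Thus each $u_k$ with $p\le k\le q$ is within $O(m^6e^{-m})$ of $\pm u_p$. Each step has length at most $R$, so $x_k$ is within $O(m^{12}e^{-m})$ of the line $x_p+\mathbb Ru_p$.

Put $F(\omega)=f(x_p+\omega u_p)$ and $\omega_k=u_p^T(x_k-x_p)\in[-R,R]$. The errors just found are exponentially small in $m$, whereas the bound (14) is polynomial. Hence, uniformly for $k\in U$ as $m\to\infty$,
$$F(\omega_k)=f_k+o(z_k^r),\qquad|F'(\omega_k)|=z_k+o(z_k).\tag{15}$$

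We finish with a packing argument in the spirit of Yomdin's estimates for near-critical values [15]. Fix $b>0$ with $L'(2b)^\nu\le1/4$ and $4b<2^{-r}c_0$. Suppose that $i<k$ belong to $U$ and that $|\omega_i-\omega_k|\le2bz^{1/\nu}$, where $z=\max\{z_i,z_k\}$. Then $F'$ varies by at most $z/4$ between these points. For large $m$, (15) gives $z_i\ge z/2$, and $|F'|\le2z$ between them. By (9) and (15),
$$c_0(z/2)^r\le f_i-f_k\le4bz^r+o(z^r),$$
which is impossible for large $m$.

The intervals with centers $\omega_k$ and radii $bz_k^{1/\nu}$, $k\in U$, are therefore disjoint. Since $z_k\le1$ for large $k$, they lie in $[-R-b,R+b]$. Hence $\sum_{k\in U}z_k^{1/\nu}\le(R+b)/b$, which contradicts (13) as $m\to\infty$. ∎

We now turn to specific methods. Take $\theta_k=2$ and $y_{k-1}^*=y_{k-1}+\epsilon\|g_{k-1}\|\alpha_{k-1}d_{k-1}$. The HZ method and the four hybrids of [10] correspond to the following choices.

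| Method | $v_k$ | $\xi_k$ |
|---|---|---|
| HZ | $y_{k-1}$ | $d_{k-1}^Ty_{k-1}$ |
| CGM1 | $y_{k-1}$ | $\max\{\Vert g_{k-1}\Vert^2,\ d_{k-1}^Ty_{k-1}\}$ |
| CGM2 | $y_{k-1}$ | $\max\{\Vert g_{k-1}\Vert^2,\ -g_{k-1}^Td_{k-1}\}$ |
| CGM3 | $g_k$ | $\max\{\Vert g_{k-1}\Vert^2,\ d_{k-1}^Ty_{k-1}\}$ |
| CGM4 | $y_{k-1}^*$ | $\max\{\Vert g_{k-1}\Vert^2,\ d_{k-1}^Ty_{k-1}^*\}$ |

**Corollary 7.** *Let Assumptions 1 and 2(i) hold, and let $\varphi$ be unbounded. Then these five methods, safeguarded by (5), are globally convergent. If (Z) holds, for instance if $\varphi(t)=\epsilon\log(1+t)$, they satisfy (10).*

*Proof.* By (3), $\xi_k\ge(1-\sigma)a_{k-1}$ in each case, so (B) holds. It remains to check the bound on $v_k$.

Let $x\in\mathcal L$ with $g(x)\ne0$, and put $s_0=(\|g(x)\|/(2L))^{1/\nu}$. The derivative of $s\mapsto f(x-sg(x)/\|g(x)\|)$ is at most $-\|g(x)\|/2$ whenever $0\le s\le s_0$ and the point lies in $\mathcal L$. The segment therefore stays in $\mathcal L$, and $s_0\|g(x)\|\le2\Delta$. Thus $g$ is bounded on $\mathcal L$, which settles the first four methods.

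For CGM4, $D_k\ge d_{k-1}^Ty_{k-1}^*\ge\|y_{k-1}^*-y_{k-1}\|t_{k-1}$. Hence $\|v_k\|\le\|y_{k-1}\|+D_k/t_{k-1}$, as required. ∎

## 3. Counterexamples

Fix $\delta$, $\sigma$, $\nu$, a constant $\theta_k=\theta>1/4$, and a function $\varphi$ satisfying Assumption 2(i). We work in $\mathbb R^2$, with coordinates $(X,Y)$ and standard basis $e_1,e_2$. A *run* is a sequence generated by Algorithm 3 with some steps satisfying (3). The steps need not be line minimizers.

Two of the examples approach a cycle, following the strategy of [2, 3]: the directions are constructed first and the function afterwards. Let $P_k=-1,0,1$ and $s_k=1,1,-1$ for $k\equiv0,1,2\pmod3$, respectively. Then $s_k$ is the sign of $P_{k+1}-P_k$.

**Lemma 8.** *Let $g_k,d_k\in\mathbb R^2$ satisfy $g_k^Td_k<0$. Suppose that, for a real sequence $\gamma_k$ of period three and some $\eta\in(0,1)$,*
$$\|g_k-\gamma_ke_2\|+\|u_k-s_ke_1\|=O(\eta^k).$$
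*Then there are $\alpha_k>0$, points with $x_{k+1}=x_k+\alpha_kd_k$ and $x_k-P_ke_1\to0$, and a function $f\in C^\infty(\mathbb R^2)$ such that*
$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})-f(x_k)=\alpha_kg_k^Td_k.$$
*The function has bounded level sets and bounded first and second derivatives.*

*Proof.* Choose $k_0\ge2$ such that $s_ke_1^Tu_k\ge1/2$ for $k\ge k_0$. For these $k$, prescribe the abscissa $X_k=P_k+1/k$. This determines $\alpha_k>0$, with $\alpha_kt_k\le6$. The increments of the ordinates are $O(\eta^k)$, so a vertical translation makes $Y_k=O(\eta^k)$.

For $k<k_0$, work backwards, choosing $\alpha_k$ so large that $x_k$ has distance at least $1$ from all later points. Then $\|x_k-x_i\|\ge(k+1)^{-2}$ for all $i>k\ge0$. Put $f_k=\sum_{i\ge k}\alpha_ia_i$. Since $g_i^Tu_i=O(\eta^i)$, we have $f_k=O(\eta^k)$.

Take a smooth function $\hat f$ that tends to $+\infty$ at infinity, has bounded first and second derivatives, and equals $\gamma_iY$ near $P_ie_1$ for $i=0,1,2$. Take a smooth cutoff $\chi$ supported in the unit disc and equal to $1$ near $0$. With $\rho_k=\frac12(k+1)^{-2}$, set
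$$f(x)=\hat f(x)+\sum_k\chi\Big(\frac{x-x_k}{\rho_k}\Big)\Big[f_k-\hat f(x_k)+(g_k-\nabla\hat f(x_k))^T(x-x_k)\Big].$$
The $k$th term vanishes near every $x_i$ with $i\ne k$. Its derivatives of order $j\ge0$ are $O(\eta^k\rho_k^{-j})$, which is summable in $k$. Thus $f$ has all the stated properties. ∎

A bounded Lipschitz gradient is $\nu$-Hölder for every $\nu\in(0,1]$, so these functions satisfy Assumption 1.

**Theorem 9.** *(i) If $I(r)<\infty$, there are a function $f$, bounded below with $\nu$-Hölder gradient on $\mathbb R^2$, and a run with $\xi_k=0$ and $\|v_k\|\le1$ such that $\|g_k\|\ge1$ for all $k$. If moreover $I(1/\nu)<\infty$, then $f$ can be chosen with bounded level sets, and $x_k$ converges to a nonstationary point.*

*In the next two statements, $v_k=y_{k-1}$, and $\xi_k$ is the maximum of a fixed nonempty selection from $\|g_{k-1}\|^2$, $-g_{k-1}^Td_{k-1}$ and $d_{k-1}^Ty_{k-1}$.*

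*(ii) If $\varphi$ is bounded, there is a run with $\inf_k\|g_k\|>0$.*

*(iii) If (Z) fails, there is a run with a nonstationary cluster point.*

*In (ii) and (iii), $f$ is smooth with bounded level sets and bounded first and second derivatives, and the steps also satisfy $|g_{k+1}^Td_k|\le\sigma a_k$.*

*Proof of (i).* Put $b_i=2^{-i}(6+16\varphi(2^i)^2)$. On $[2^i,2^{i+1}]$ we have $\varphi(t)^2/t\ge\varphi(2^i)^2/2^{i+1}$. Hence $I(s)<\infty$ implies $\sum_ib_i^s<\infty$ for any $s>0$. Choose $N\ge0$ with $b_i\le1$ for $i>N$, and define
$$\zeta_j=\max\{b_{N+2j-1},b_{N+2j}\},\qquad h_{2j-1}=h_{2j}=\zeta_j\qquad(j\ge1).$$

Let $V_0=2^N$ and $V_k=2V_{k-1}+h_k$. Set
$$d_k=((-1)^kV_k,-1)\quad(k\ge0),\qquad g_0=-d_0,\qquad g_k=((-1)^{k-1}h_k,3)\quad(k\ge1).$$
Then $d_k=-g_k-2d_{k-1}$. Induction gives $V_k\ge2^{N+k}$ and $t_k\le V_k+1\le2^{N+k+1}$. Therefore
$$g_k^Td_{k-1}=h_kV_{k-1}-3\ge8\varphi(t_{k-1})^2>0.$$
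This gives the second condition in (3). Choose $v_k\perp g_k$ with
$$\|v_k\|^2=\frac{2\varphi(t_{k-1})^2}{\theta\,g_k^Td_{k-1}}\le1.$$
With $\xi_k=0$, formula (4) gives $\beta_k=-2$, as required.

To construct $f$, let $\ell_j=\zeta_j^{1/\nu}$, $A_1=0$ and $A_{j+1}=A_j+3\ell_j$. Take a smooth function $\Phi$ equal to $0$ on $(-\infty,0]$ and to $-7$ on $[3,\infty)$, with
$$\Phi(1)=-3,\qquad\Phi(2)=-2,\qquad\Phi'(1)=-1,\qquad\Phi'(2)=1.$$
Define
$$F(X)=\sum_j\zeta_j^r\,\Phi\big((X-A_j)/\ell_j\big).$$
This function is bounded, because $\sum\zeta_j^r<\infty$. The differentiated terms $\zeta_j\Phi'((X-A_j)/\ell_j)$ are nonzero on disjoint intervals and tend to zero uniformly. Each has the same $\nu$-Hölder constant as $\Phi'$. Hence $F$ is continuously differentiable and $F'$ is $\nu$-Hölder, with at most twice that constant.

Put $X_0=-1$, $X_{2j-1}=A_j+2\ell_j$ and $X_{2j}=A_j+\ell_j$. Let $\alpha_k=|X_{k+1}-X_k|/V_k$, $Y_0=0$ and $Y_{k+1}=Y_k-\alpha_k$. The points $x_k=(X_k,Y_k)$ satisfy (2), and $\sum\alpha_k\le8$. Let $f=F(X)+H(Y)$, where $H$ is smooth, compactly supported, and equal to $3Y$ on $[-9,1]$. Then $\nabla f(x_k)=g_k$ for $k\ge1$. Moreover,
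$$F(X_{2j})-F(X_{2j-1})=-\zeta_j^r=F'(X_{2j-1})(X_{2j}-X_{2j-1}).$$
Since $\zeta_j\ell_{j+1}\le\zeta_j^r+\zeta_{j+1}^r$, we also have
$$F(X_{2j+1})-F(X_{2j})=-4\zeta_j^r-2\zeta_{j+1}^r\le-\zeta_j(2\ell_j+2\ell_{j+1})=F'(X_{2j})(X_{2j+1}-X_{2j}).$$
Thus $f_{k+1}-f_k\le\alpha_kg_k^Td_k$ for $k\ge1$, which gives the first condition in (3). For $k=0$, add a smooth function supported within distance $1/2$ of $x_0$, chosen so that $\nabla f(x_0)=g_0$ and $f_0=f_1+\alpha_0a_0$.

If $I(1/\nu)<\infty$, then $\sum\ell_j<\infty$, and $x_k$ converges to a point with gradient $(0,3)$. To make the level sets bounded, add a smooth function with bounded first and second derivatives that vanishes on a disc containing the iterates and tends to $+\infty$ at infinity.

*Proof of (ii).* Choose $R>0$ with $R^2\ge\sup\varphi$. Let $\gamma_k=R,9R,3R$ for $k\equiv0,1,2\pmod3$. Set $g_k=\gamma_kn_k$, where the $n_k$ are unit vectors, $n_0$ is arbitrary, and $n_k\perp d_{k-1}$, $n_k^Tn_{k-1}\ge0$ for $k\ge1$. Then $a_k=\gamma_k^2$ and $D_k=\gamma_{k-1}^2$, so $\beta_k=g_k^Ty_{k-1}/\gamma_{k-1}^2$.

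Let $T_0=0$ and $T_k=|\beta_k|t_{k-1}/\gamma_k$. Orthogonality gives $t_k=\gamma_k\sqrt{1+T_k^2}$ and $n_{k+1}^Tn_k=T_k/\sqrt{1+T_k^2}$. Hence
$$\frac{\beta_kt_{k-1}}{\gamma_k}=\frac{\gamma_k}{\gamma_{k-1}}\sqrt{1+T_{k-1}^2}-T_{k-1}.$$
If $k\equiv1\pmod 3$, the right side is at least $\max\{9,8T_{k-1}\}$. Otherwise it is at most $-T_{k-1}/2$, provided $T_{k-1}\ge2$. By induction,
$$T_{3j+1}\ge9\cdot2^j,\qquad T_{3j+2}\ge\tfrac92\cdot2^j,\qquad T_{3j+3}\ge\tfrac94\cdot2^j,$$
and $\beta_k$ has the sign of $s_ks_{k-1}$. Consequently, for $k\ge1$,
$$\|s_ku_k-s_{k-1}u_{k-1}\|\le2/T_k,\qquad\|n_{k+1}-n_k\|\le2/T_k.$$
Thus $s_ku_k$ and $n_k$ converge geometrically to orthogonal unit vectors. After an orthogonal change of coordinates these are $e_1$ and $e_2$. Lemma 8 supplies $f$. Since $g_{k+1}^Td_k=0$, the steps satisfy (3), and $\|g_k\|\ge R$.

*Proof of (iii).* We first show that the next direction can be prescribed. Fix $g_{k-1}$, $d_{k-1}\ne0$ and a target $d^*\ne0$. Regard (4) as a continuous function $\beta(g)$ of $g=g_k$, and put $g(b)=bd_{k-1}-d^*$. The direction generated from $g(b)$ is $d^*+(\beta(g(b))-b)d_{k-1}$.

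The descent inequality in (6) is algebraic and holds for every $g$, with $c=1-1/(4\theta)$. It gives
$$(\beta(g(b))-b)\,g(b)^Td_{k-1}\le-c\|g(b)\|^2+\|g(b)\|\|d^*\|<0$$
for large $|b|$. For such $b$, the factor $g(b)^Td_{k-1}$ has the sign of $b$. Therefore $\beta(g(b))-b$ changes sign and has a zero. We obtain $g_k\ne0$ with $d_k=d^*$ and $\|g_k\|\le\|d^*\|/c$. If $a_{k-1}>0$ and $d^*$ is small enough, then also
$$|g_k^Td_{k-1}|\le\sigma a_{k-1}.\tag{16}$$

Since (Z) fails, for each $j\ge0$ there are arbitrarily small $\tau_j>0$ with
$$\max\{\tau_j/c^2,\ \varphi(\tau_j)/\tau_j\}\le2^{-j-1}.\tag{17}$$
Start with $d_0=-g_0=\tau_0e_1$. Given $d_{3j}=\tau_je_1$, take three steps as follows.

1. At $k=3j+1$, set $g_k=e_2$. Then $g_k^Td_{k-1}=0$, $\xi_k\le\tau_j^2/c^2$ and $g_k^Ty_{k-1}\ge1-\tau_j/c\ge1/2$. Hence $d_k=\beta_k\tau_je_1-e_2$, and (17) gives $\beta_k\tau_j\ge2^j$.
2. At $k=3j+2$, prescribe $d_k=-\tau_j'e_1$, where $0<\tau_j'\le2^{-j}$ is small enough for (16).
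3. At $k=3j+3$, prescribe $d_k=\tau_{j+1}e_1$, where $\tau_{j+1}$ satisfies (17) with index $j+1$ and is small enough for (16).

Lemma 8 applies with $(\gamma_0,\gamma_1,\gamma_2)=(0,1,0)$ and $\eta=2^{-1/3}$. The resulting steps satisfy (3). We have $x_{3j+1}\to0$ and $\nabla f(0)=e_2$. ∎

Combining Theorems 6 and 9 gives the characterization. Here "guaranteed" means valid for every run in the stated class, in every dimension.

**Corollary 10.** *Fix $\nu$ and $\varphi$, and consider runs satisfying Assumptions 1 and 2.*

*(a) For arbitrary $\xi_k$, global convergence is guaranteed if and only if $I(r)=\infty$.*

*(b) For runs with $\xi_k\ge\kappa a_{k-1}$ for some $\kappa>0$, it is guaranteed if and only if $\varphi$ is unbounded. The same holds for each of HZ, CGM1 and CGM2 separately, with or without bounded level sets.*

*(c) Let $\varphi(t)=\epsilon\sqrt t/(\log t)^\gamma$ for large $t$. For arbitrary $\xi_k$, bounded $\mathcal L$, and $g$ that is $\nu$-Hölder on bounded sets, it is guaranteed if and only if $\gamma\le\nu/2$.*

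*In each case, strong convergence is guaranteed if and only if both the stated condition and (Z) hold.*

*Proof.* Sufficiency follows from Theorem 6 and Corollary 7. Necessity in (a) follows from Theorem 9(i), and in (b) from Theorem 9(ii). In (c), $\gamma>\nu/2$ makes both $I(1/\nu)$ and $I(r)$ finite, so Theorem 9(i) applies with bounded level sets. Theorem 9(iii) shows that (Z) is necessary for strong convergence in every case. ∎

For the safeguard in (c), the criterion in (a) reads $\gamma\le\nu/(2+2\nu)$. Boundedness of the level set therefore changes the threshold.

For $\varphi(t)=\epsilon t^p$ with $p\ge0$, strong convergence is guaranteed exactly when $1/2\le p\le1$ in case (a), and exactly when $0<p\le1$ in case (b). The Zhang–Li methods have $p=2$, with $\xi_k=\|g_{k-1}\|^2$ or $\xi_k=-g_{k-1}^Td_{k-1}$. By Theorem 9(iii), their global convergence cannot be upgraded to strong convergence.

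**Remark 11.** The upper bound on $\theta_k$ is needed even for the safeguard $\epsilon t$. Take the function and sequences constructed in Theorem 9(i) for $\varphi\equiv1$ and $\nu=1$. Now use $D_k=\max\{\xi_k,\epsilon t_{k-1}\}$, unit vectors $v_k\perp g_k$, $\xi_k=(g_k^Td_{k-1})^{1/2}$ and $\theta_k=2D_k^2/g_k^Td_{k-1}\ge2$. Again $\beta_k=-2$, so the same nonconvergent run results.

## 4. Conclusions

Under Assumptions 1 and 2, we have turned the sufficient condition of Liu and Huang into necessary and sufficient conditions on the safeguard. Its growth at infinity decides global convergence, and its behavior at zero decides whether that convergence is strong. For their four hybrid methods, any unbounded safeguard satisfying Assumption 2(i) and (Z) suffices.

These are worst-case statements over all weak Wolfe steps, and they make no claim about numerical performance. For arbitrary denominators and bounded level sets, we have located the threshold on the scale $\sqrt t/(\log t)^\gamma$. A criterion covering every $\varphi$ in that setting remains open.
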